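\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{times,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An output-sensitive Nystr\"om based Newton method for large-scale support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a support vector machine (SVM) amounts to solving a convex quadratic program with $n$ variables, a box constraint and one linear equation. Near the solution, a semismooth Newton step involves only the unbounded support vectors, but this sparsity need not be present in earlier iterations. We prove that sparsity at the solution controls the cost of the whole computation. Our measure of sparsity is an effective number $p_*$ of unbounded support vectors. It depends only on the kernel matrix and the optimal margins, and it counts the examples off the margin fractionally. For every instance and from any starting point, our method reaches accuracy $\varepsilon$ in $\tO(n^2+p_*^3)$ operations, with polylogarithmic dependence on $1/\varepsilon$. It makes logarithmically many passes over the kernel matrix and solves linear-kernel SVMs with $\tO(1+p_*)$ features. No condition number, error bound modulus, nondegeneracy or randomness of the data is involved. For $p_*\le n^{0.7}$ and inverse polynomial accuracy the cost is $O(n^2)$, which we show to be optimal up to a constant factor.
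\end{abstract}

\textbf{Keywords}: support vector machines, second-order sparsity, Nystr\"om method, error bounds, output-sensitive algorithms

\section{Introduction}

Support vector machines (SVMs) are usually trained through their dual problems. We recall two examples, for training pairs $(\tilde x_i,y_i)$ with kernel matrix $K$ and a parameter $C>0$.
\begin{itemize}
\item C-support vector classification (C-SVC) \cite{CV95}, where $y_i\in\{\pm1\}$:
\[
\min_{0\le\alpha\le Ce}\Big\{\tfrac12\textstyle\sum_{i,j}y_iy_jK_{ij}\alpha_i\alpha_j-e^T\alpha\ \Big|\ y^T\alpha=0\Big\}.
\]
\item Support vector regression (SVR) \cite{Vapnik98}, with a tube of half-width $\epsilon_0\ge0$:
\[
\min_{0\le\alpha,\alpha'\le Ce}\Big\{\tfrac12(\alpha-\alpha')^TK(\alpha-\alpha')+\epsilon_0e^T(\alpha+\alpha')-y^T(\alpha-\alpha')\ \Big|\ e^T\alpha=e^T\alpha'\Big\}.
\]
\end{itemize}
Here $e$ is the vector of ones. After an affine change of variables, both problems take the form
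\[
(\mathbf P)\qquad \min_{x\in X}\ f(x):=\tfrac12x^TQx+c^Tx,\qquad X:=\{x\in[-1,1]^n\mid a^Tx=b\},
\]
with $Q$ positive semidefinite. So does every convex quadratic program with a bounded box and one linear equation. The matrix $Q$ is typically dense, badly conditioned and too large to store.

Decomposition methods \cite{Joachims99,Platt99} avoid storing $Q$. Their guarantees are polynomial in the inverse accuracy $1/\varepsilon$ \cite{Hush06}, or are linear rates with constants that depend on the instance \cite{CFL06}. Interior-point methods depend on $\varepsilon$ only logarithmically, but their general bounds are no better than $n^\omega$, where $\omega\approx2.37$ is the exponent of matrix multiplication. They are faster when $Q$ has low rank \cite{FS01}. Gu, Song and Zhang \cite{GSZ} obtain $\tO(nk^{(\omega+1)/2})$ operations from a factorization of rank $k$, and almost linear time for Gaussian kernels on data of small dimension and radius. There the factorization must approximate $Q$ to the final accuracy. Sampling methods in the style of Clarkson \cite{Clarkson95,BDW01} depend on the total number of support vectors, which grows linearly with $n$ on noisy data \cite{Steinwart03}.

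Much more is known for kernel ridge regression. A preconditioner whose rank is close to the effective dimension reduces that problem to logarithmically many products with $K$ \cite{ACW17,FTU23}, and related results hold for smooth losses \cite{MBR19}. The ridge term supplies the curvature that absorbs the approximation error, and $(\mathbf P)$ has no such term. Nystr\"om approximations have been used for SVMs inside the alternating direction method of multipliers \cite{ZFU22}, and with landmarks chosen from an approximate dual solution \cite{LYZJ16}. These approaches do not give a convergence rate independent of the instance.

Niu, Wang, Tang, Wang and Song \cite{Niu19} exploit a different structure, the second-order sparsity introduced for the Lasso in \cite{LST18}. The number $p$ of \emph{unbounded} support vectors, that is, of variables strictly between their bounds, is often small even when the number of support vectors is not. Near the solution, a Newton system of their sparse semismooth Newton based augmented Lagrangian (SSsNAL) method costs $O(p^3)$ instead of $O(n^3)$. They point out that early iterations may lack this sparsity, and they use random Fourier features as a warm start. They also find that a fixed low-rank approximation can have a very different number of unbounded support vectors from the original problem. This leaves the question whether sparsity of the solution alone makes the whole problem cheap.

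In this paper, we prove that it does, provided that the examples off the margin are counted fractionally. Let $x^*$ solve $(\mathbf P)$, let $\lambda^*$ be any multiplier of the equation, and put $g^*:=Qx^*+c+\lambda^*a$. The \emph{effective number of unbounded support vectors} is
\begin{equation}\label{eq:pstar}
p_*:=\lim_{t\downarrow0}\ \tr\Big(Q\big(Q+\Diag(|g^*|)+tI\big)^{-1}\Big).
\end{equation}
At a nondegenerate solution, Proposition \ref{prop:span} gives
\begin{equation}\label{eq:spanintro}
p\ \le\ p_*\ \le\ p+\sum_{i:\,g_i^*\ne0}\frac{s_i}{s_i+|g_i^*|}.
\end{equation}
For C-SVC, scaled so that $Q_{ij}=\frac C2y_iy_jK_{ij}$, the number $g_i^*$ is the functional margin of example $i$ minus one. The number $s_i$ is $C/2$ times the squared distance, in feature space, from this example to the linear span of the unbounded support vectors. It is a variant of the span of Vapnik and Chapelle \cite{VC00}. Thus an example counts appreciably only if its influence on its own prediction is comparable with its distance from the margin.

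Our main results, Theorems \ref{thm:main}--\ref{thm:lower}, can be summarized as follows.
\begin{quote}
\emph{Every instance of $(\mathbf P)$ can be solved to accuracy $\varepsilon$ from its diagonal, $\tO(1+p_*)$ of its columns and logarithmically many products with $Q$. The number of operations is
\[
\tO\big(n^2+np_*^{\omega-1}+p_*^{5/2}\big),\quad\text{which is at most}\quad \tO(n^2+p_*^3).
\]
If $p_*\le n^{0.7}$ and the accuracy is inverse polynomial, then $O(n^2)$ operations suffice. No algorithm can do better, even when $p_*\le1$.}
\end{quote}
Up to logarithms, the cost is that of one gradient evaluation and one Newton system of order $p_*$. The bound improves on $n^\omega$ for all $p_*\le n^{0.94}$. The algorithm is randomized and is not told $p_*$. To our knowledge, it is the first high-accuracy method for general instances of $(\mathbf P)$ whose total cost is bounded in terms of the second-order sparsity of the solution. Three facts make this possible.
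\begin{itemize}
\item[(I)] Every approximate dual solution gives a weighted $\ell_1$ error bound with constant one. A Nystr\"om approximation that is accurate relative to these weights reduces the objective error by an absolute factor. The rank needed is about the effective dimension of $Q$ relative to the weights.
\item[(II)] An arbitrary approximate dual solution may have a large effective dimension. However, the dual of the low-rank model always has a nearly optimal point whose weights are at least $|g^*|/2$.
\item[(III)] Although $g^*$ is unknown, we can compete with this point by solving a second low-rank problem that penalizes small weights according to their leverage scores. A log-determinant potential then keeps the average effective dimension at $O(1+p_*)$.
\end{itemize}
Several ingredients are borrowed. Models with an exact gradient and a sketched Hessian appear in the iterative Hessian sketch \cite{PW16}. The landmarks are sampled by ridge leverage scores \cite{AM15,MM17}. The potential is a regularized relative of Vaidya's volumetric barrier \cite{Vaidya96}. The new part is the choice of weights in (II) and (III).

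Section \ref{sec:prelim} collects the error bound and the facts on effective dimensions that we need. Section \ref{sec:method} presents the method and its analysis. Section \ref{sec:sharp} proves the lower bound and compares $p_*$ with $p$. Section \ref{sec:conc} concludes.

\textbf{Notations:} Absolute values, minima and inequalities of vectors are componentwise, and $t_+=\max\{t,0\}$. We write $\|x\|_M^2=x^TMx$ and $\|x\|_{1,h}=\sum_ih_i|x_i|$. For a weight vector $h$ we write $H=\Diag(h)$. We assume that $Q\neq0$ and put $\Lambda:=\tr Q+\|c\|_\infty$. We also assume that either $(a,b)=0$ or $|b|<\|a\|_1$. In the remaining feasible case the equation fixes all variables with $a_i\ne0$, and they can be removed. Let $\kappa:=\|a\|_1/(\|a\|_1-|b|)$, with $\kappa:=1$ if $a=0$. For both SVM models, $\kappa\le n$. The symbol $\tO$ hides powers of the logarithms of $n$, $\Lambda/\varepsilon$, $\kappa$ and the inverse failure probability. We count exact arithmetic operations, including square roots, and an entry of $Q$ costs one operation. Finally, $\omega\in(2,2.38]$ is a fixed number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

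\section{Preliminaries}\label{sec:prelim}

In this section, we derive the error bound behind the convergence rate, and then the estimates that control the rank.

Let $f^*$ be the optimal value of $(\mathbf P)$ and $\Delta(u):=f(u)-f^*$. The Karush--Kuhn--Tucker (KKT) conditions state that $g_i^*x_i^*=-|g_i^*|$ for all $i$. Hence, for $u\in X$,
\begin{equation}\label{eq:growth}
\Delta(u)=\tfrac12\|u-x^*\|_Q^2+\langle g^*,u-x^*\rangle,\qquad \langle g^*,u-x^*\rangle=\|u-x^*\|_{1,|g^*|}.
\end{equation}
An $\varepsilon$-solution is a point $u\in X$ with $\Delta(u)\le\varepsilon$.

A \emph{linear-kernel instance of rank $r$} is the problem of minimizing
\[
F(u)=\tfrac12\|L^Tu\|^2+\tilde c^Tu+c_0
\]
over $X$, where $L\in\R^{n\times r}$ is given. Its dual is
\[
(\mathbf D)\qquad \min_{y\in Y}\ q(y):=\tfrac12\|v\|^2+b\lambda+e^Tz-c_0,\qquad Y:=\{y=(v,\lambda,z)\mid z\ge|Lv+\tilde c+\lambda a|\}.
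\]
We call $z$ the weights of $y$. It will matter that $z$ is allowed to exceed its lower bound.

\begin{proposition}\label{prop:eb}
Let $y=(v,\lambda,z)\in Y$ and $g=Lv+\tilde c+\lambda a$. For all $u,u'\in X$,
\begin{align}
F(u)+q(y)&=\tfrac12\|L^Tu-v\|^2+\sum_i(z_i+g_iu_i)\ \ge\ 0,\label{eq:gap}\\
\|u-u'\|_{1,z}&\le F(u)+F(u')+2q(y).\label{eq:eb}
\end{align}
\end{proposition}

\begin{proof}
Expanding the square and using $a^Tu=b$ gives \eqref{eq:gap}. We have $|u_i+u_i'|+|u_i-u_i'|=2\max\{|u_i|,|u_i'|\}\le2$. Therefore
\[
(z_i+g_iu_i)+(z_i+g_iu_i')\ge z_i(2-|u_i+u_i'|)\ge z_i|u_i-u_i'|.
\]
Summing over $i$ proves \eqref{eq:eb}.
\end{proof}

\begin{definition}
A vector $h\ge0$ is \emph{$G$-admissible} if $\|u-x^*\|_{1,h}\le\Delta(u)+G$ for all $u\in X$.
\end{definition}

By \eqref{eq:growth}, the unknown vector $|g^*|$ is $0$-admissible. Admissibility is preserved when $h$ is decreased, and it is preserved under convex combinations of pairs $(h,G)$.

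For the analysis only, write $Q=\Phi^T\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n\in\R^n$. For $M\succeq0$ let $\chi(M):=\tr(M(I+M)^{-1})$. This function is monotone and concave, and $\chi(\alpha M)\le\alpha\chi(M)$ for $\alpha\ge1$. Also
\begin{equation}\label{eq:sub}
\tr\big(M(I+M+M')^{-1}\big)\le\chi(M)\qquad(M'\succeq0),
\end{equation}
so $\chi$ is subadditive. For $h>0$ define
\[
\Sigma(h):=\sum_i\frac{\phi_i\phi_i^T}{h_i},\qquad
\tau_i(h):=\frac{\phi_i^T(I+\Sigma(h))^{-1}\phi_i}{h_i},\qquad
V(h):=\log\det(I+\Sigma(h)).
\]
The $\tau_i(h)$ are ridge leverage scores. Their sum is the effective dimension
\[
D(h):=\sum_i\tau_i(h)=\chi(\Sigma(h))=\tr\big(Q(Q+H)^{-1}\big).
\]
In particular, $D(|g^*|+te)$ increases to $p_*$ as $t\downarrow0$, and $p_*\le\rank Q$.

\begin{proposition}\label{prop:span}
Let $Z=\{i\mid g_i^*=0\}$, let $U$ be the span of $\{\phi_i\mid i\in Z\}$, and let $s_i=\mathrm{dist}^2(\phi_i,U)$. Then
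\[
\rank Q_{ZZ}\ \le\ p_*\ \le\ \rank Q_{ZZ}+\sum_{i\notin Z}\frac{s_i}{s_i+|g_i^*|}.
\]
\end{proposition}

\begin{proof}
Let $\bar\phi_i$ be the projection of $\phi_i$ onto $U^\perp$, and let $\bar\Sigma=\sum_{i\notin Z}\bar\phi_i\bar\phi_i^T/|g_i^*|$. The matrix $\sum_{i\in Z}\phi_i\phi_i^T$ has range $U$. Block inversion therefore shows that $(I+\Sigma(|g^*|+te))^{-1}$ tends to the operator that is zero on $U$ and equals $(I+\bar\Sigma)^{-1}$ on $U^\perp$. Thus $p_*=\dim U+\chi(\bar\Sigma)$. Subadditivity of $\chi$ completes the proof.
\end{proof}

We call the solution nondegenerate if $Z=\{i\mid |x_i^*|<1\}$ and $Q_{ZZ}$ is nonsingular. In that case we obtain \eqref{eq:spanintro}. The analysis of the algorithm does not assume this.

\begin{proposition}\label{prop:pot}
For all $h,h'>0$,
\begin{align}
V(h')&\le V(h)+\sum_i\tau_i(h)\Big(\frac{h_i}{h_i'}-1\Big),\label{eq:concave}\\
\sum_{i\in B(h)}\tau_i(h)&\le4p_*,\qquad\text{where } B(h):=\{i\mid |g_i^*|<4h_i\}.\label{eq:mass}
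\end{align}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:concave} is the tangent bound for the concave function $\log\det$ at $I+\Sigma(h)$. Next let $\Sigma_B=\sum_{i\in B(h)}\phi_i\phi_i^T/h_i$. By \eqref{eq:sub}, the sum in \eqref{eq:mass} is at most $\chi(\Sigma_B)$. For small $t>0$ we have $|g_i^*|+t\le4h_i$ on $B(h)$, so $\Sigma_B\preceq4\Sigma(|g^*|+te)$. Hence $\chi(\Sigma_B)\le4D(|g^*|+te)\le4p_*$.
\end{proof}

For $S\subseteq\{1,\dots,n\}$, let $P$ be the orthogonal projector onto the span of $\{\phi_i\mid i\in S\}$. The Nystr\"om approximation \cite{WS01} on $S$ and its residual are
\[
LL^T:=Q_{\cdot S}\,Q_{SS}^\dagger\,Q_{S\cdot}=\Phi^TP\Phi,\qquad R:=Q-LL^T\succeq0.
\]
The factor $L$ has at most $|S|$ columns, and its row $L_i$ lists the coordinates of $P\phi_i$ in an orthonormal basis. Part (a) below is the standard guarantee for leverage score sampling \cite{AM15,MM17}. We include the proof of the weighted form.

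\begin{proposition}\label{prop:nys}
Let $h>0$ and $\theta,\eta\in(0,1)$.

(a) Suppose that $w\ge\tau(h)$. Put each $i$ into $S$ independently with probability
$\pi_i=\min\{1,8\theta^{-1}w_i\log(n/\eta)\}$. With probability at least $1-2\eta$,
\[
R\preceq\theta H\qquad\text{and}\qquad|S|\le2\textstyle\sum_i\pi_i+2\log(1/\eta).
\]

(b) For any $S$ with $R\preceq2^{-9}H$, the numbers
\begin{equation}\label{eq:scores}
w_i(h,L):=\frac{4}{3h_i}\Big(Q_{ii}-\|L_i\|^2+L_i(I+L^TH^{-1}L)^{-1}L_i^T\Big)
\end{equation}
satisfy $\tau_i(h)\le w_i(h,L)\le2\tau_i(h)$.
\end{proposition}

\begin{proof}
Let $\Psi=\Phi H^{-1/2}$, with columns $\psi_i$, and let $\Sigma=\Psi\Psi^T=\Sigma(h)$. The condition $R\preceq\theta H$ is equivalent to $\|\Psi^T(I-P)\|^2\le\theta$.

(a) Let $M=\Sigma+\theta I$ and $\hat\Sigma=\sum_{i\in S}\psi_i\psi_i^T/\pi_i$. Since $M\succeq\theta(I+\Sigma)$, we have $\psi_i^TM^{-1}\psi_i\le w_i/\theta$. The matrix $M^{-1/2}(\hat\Sigma+\theta I)M^{-1/2}$ has mean $I$. After its deterministic terms are split into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $\beta=1/(8\log(n/\eta))$. By the matrix Chernoff inequality \cite{Tropp12}, the least eigenvalue of such a sum is below $1/2$ with probability at most $n\exp(-1/(8\beta))=\eta$. Otherwise $\Sigma\preceq2\hat\Sigma+\theta I$. As $\hat\Sigma(I-P)=0$, this gives $\|\Psi^T(I-P)\|^2\le\theta$. The bound on $|S|$ follows from $\E\,2^{|S|}\le\exp(\sum_i\pi_i)$ and Markov's inequality.

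(b) The norms $\|v\|_{I+\Sigma}$ and $\|v\|_{I+P\Sigma P}$ are both at least $\|v\|$. They differ by at most $\|\Psi^T(I-P)v\|\le2^{-9/2}\|v\|$. Hence the two matrices, and so their inverses, agree up to a factor $(1+2^{-9/2})^2<1.1$ in the semidefinite order. It remains to note that $w_i(h,L)=\frac43\psi_i^T(I+P\Sigma P)^{-1}\psi_i$.
\end{proof}

\section{The weighted Nystr\"om method for the SVM problems}\label{sec:method}

In this section, we first analyze the outer method with an arbitrary solver for its subproblems. We then show how to solve the subproblems within the stated cost.

\subsection{The weighted Nystr\"om method for the problem $(\mathbf P)$}

Given $x\in X$ and a Nystr\"om factor $L$ with residual $R$, consider the model
\begin{equation}\label{eq:model}
F(u):=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12\|L^T(u-x)\|^2=f(u)-\tfrac12\|u-x\|_R^2.
\end{equation}
This is a linear-kernel instance with $\tilde c=c+Qx-LL^Tx$. Forming it takes one product with $Q$. Below, $q$ and $Y$ refer to the dual of the current model.

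The method has an integer parameter $m\ge1$ that trades rank against the number of products with $Q$. The basic version is $m=1$.

\begin{algorithm}[ht]
\caption{: the weighted Nystr\"om method for the problem $(\mathbf P)$}\label{alg}
Let $m\ge1$ and $\eta\in(0,1)$ be given. Set $\theta=2^{-9-m}$ and $G_t=2n\Lambda(3/4)^t$. Choose any $x^0\in X$, and set $h^0=\Lambda e$ and $w_i^0=Q_{ii}/\Lambda$. For $k=0,1,2,\dots$, perform the following steps.

\smallskip
\textbf{Step 1.} Put each $i$ into $S_k$ independently with probability $\min\{1,8\theta^{-1}w_i^{km}\log(n/\eta)\}$. Compute the Nystr\"om factor $L$ on $S_k$ and the model \eqref{eq:model} at $x=x^k$.

\smallskip
\textbf{Step 2.} Find $x^{k+1}\in X$ with $F(x^{k+1})\le\min_XF+\theta G_{km}$.

\smallskip
\textbf{Step 3.} For $t=km,\dots,km+m-1$, find $y^t=(v^t,\lambda^t,z^t)\in Y$ that solves
\begin{equation}\label{eq:weightsub}
\min_{y\in Y}\ q(y)+\mu_t\ell_t(z),\qquad
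\ell_t(z):=\sum_iw_i^t\Big(1-\frac{z_i}{2h_i^t}\Big)_+,\qquad \mu_t:=\frac{G_t}{8\,e^Tw^t},
\end{equation}
with objective error at most $\theta G_{km}$, and set
\[
h^{t+1}=\tfrac12\big(h^t+\min\{z^t,2h^t\}\big),\qquad w^{t+1}=w(h^{t+1},L).
\]
\end{algorithm}

The next proposition is the link between the low-rank model and the optimal margins of the original problem. Note that the minimizer of the model may have quite different margins.

\begin{proposition}\label{prop:model}
Suppose that $\Delta(x)\le G$, that $h$ is $G$-admissible, and that $R\preceq\theta H$ with $\theta\le1/2$. Then the model \eqref{eq:model} has the following properties.

(a) $0\le f(u)-F(u)\le\theta\Delta(u)+3\theta G$ for all $u\in X$.

(b) Every $y=(v,\lambda,z)\in Y$ satisfies $q(y)+f^*\ge0$, and $z$ is $2(q(y)+f^*)$-admissible.

(c) There is $\bar y=(\bar v,\bar\lambda,\bar z)\in Y$ with $\bar z\ge|g^*|/2$ and $q(\bar y)+f^*\le3\theta G$.
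\end{proposition}

\begin{proof}
(a) Since $|u_i-x_i|\le2$,
\[
\tfrac12\|u-x\|_R^2\le\theta\|u-x\|_{1,h}\le\theta\big(\|u-x^*\|_{1,h}+\|x-x^*\|_{1,h}\big)\le\theta(\Delta(u)+3G).
\]

(b) Apply \eqref{eq:gap} at $x^*$ and \eqref{eq:eb} with $u'=x^*$, and use $F\le f$.

(c) Consider the tilted model $F'(u):=F(u)-\frac12\langle g^*,u-x^*\rangle$. By (a) and \eqref{eq:growth},
\begin{equation}\label{eq:tilt}
F'(u)\ge f^*+(\tfrac12-\theta)\Delta(u)-3\theta G\ge f^*-3\theta G\qquad(u\in X).
\end{equation}
Let $\bar u$ minimize $F'$ over $X$, with multiplier $\bar\lambda$. Put
\[
\bar v=L^T\bar u,\qquad g'=L\bar v+\tilde c+\bar\lambda a-\tfrac12g^*,\qquad \bar z=|g'|+\tfrac12|g^*|.
\]
Then $\bar y\in Y$ by the triangle inequality. The KKT conditions of the two problems give $g_i'\bar u_i=-|g_i'|$ and $g_i^*x_i^*=-|g_i^*|$. So \eqref{eq:gap} becomes
\[
F(\bar u)+q(\bar y)=\tfrac12\sum_i\big(|g_i^*|+g_i^*\bar u_i\big)=\tfrac12\langle g^*,\bar u-x^*\rangle .
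\]
Thus $q(\bar y)=-F'(\bar u)$, and \eqref{eq:tilt} completes the proof.
\end{proof}

We can now state the convergence theorem. It holds for every instance and every choice of the subproblem solutions.

\begin{theorem}\label{thm:main}
Run $N$ iterations of Algorithm \ref{alg}, and let $T=mN$. With probability at least $1-2N\eta$,
\begin{subequations}
\begin{align}
f(x^k)-f^*&\le2n\Lambda\,(3/4)^{km}\qquad(0\le k\le N),\label{eq:rate}\\
\sum_{t=0}^{T-1}D(h^t)&\le6+64\,T\,p_*,\label{eq:dimsum}\\
\sum_{k=0}^{N-1}|S_k|&=O\big(2^m\,T\,(1+p_*)\log(n/\eta)\big).\label{eq:ranksum}
\end{align}
\end{subequations}
The constant in \eqref{eq:ranksum} is absolute.
\end{theorem}

\begin{proof}
Call iteration $k$ successful if both conclusions of Proposition \ref{prop:nys}(a) hold for $S_k$ and $h^{km}$. We show by induction that, as long as the iterations are successful,
\begin{equation}\label{eq:inv}
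\Delta(x^k)\le G_{km},\qquad h^t\text{ is $G_t$-admissible},\qquad \tau(h^t)\le w^t\le2\tau(h^t).
\end{equation}
The last condition implies that the next iteration is successful with conditional probability at least $1-2\eta$. This gives the stated probability.

At the start, $\Delta(x^0)\le\frac n2\tr Q+2n\|c\|_\infty\le G_0$ and $\|u-x^*\|_{1,h^0}\le2n\Lambda=G_0$. Moreover $\tr\Sigma(h^0)\le1$. This gives $\tau(h^0)\le w^0\le2\tau(h^0)$ and $V(h^0)\le1$.

Suppose that \eqref{eq:inv} holds for $k$ and $t=km$, and that iteration $k$ is successful. Proposition \ref{prop:model} applies with $G=G_{km}$. Since $F(x^{k+1})\le F(x^*)+\theta G\le f^*+\theta G$, part (a) gives $(1-\theta)\Delta(x^{k+1})\le4\theta G$. Hence $\Delta(x^{k+1})\le5\theta G\le G_{km+m}$.

Each weight update satisfies $h^{t+1}\ge h^t/2$. Therefore, for $km\le t\le km+m$,
\[
R\preceq\theta\Diag(h^{km})\preceq2^{-9}\Diag(h^t),\qquad \theta G\le2^{-9}G_t .
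\]
Proposition \ref{prop:nys}(b) now gives the condition on $w^t$ for all these $t$.

Next fix $t$ with $km\le t<km+m$, and compare $y^t$ with the point $\bar y$ of Proposition \ref{prop:model}(c). If $i\notin B(h^t)$, then $\bar z_i\ge|g_i^*|/2\ge2h_i^t$, so $i$ contributes nothing to $\ell_t(\bar z)$. Consequently
\begin{equation}\label{eq:compare}
\big(q(y^t)+f^*\big)+\mu_t\ell_t(z^t)\ \le\ 4\theta G+\mu_t\ell_t(\bar z)\ \le\ 2^{-7}G_t+\mu_t\sum_{i\in B(h^t)}w_i^t .
\end{equation}
Both terms on the left are nonnegative, so each is bounded by the right-hand side.

For the first term we get $q(y^t)+f^*\le(2^{-7}+\frac18)G_t\le G_t/4$. By Proposition \ref{prop:model}(b), $z^t$ is $(G_t/2)$-admissible. Since $h^{t+1}\le(h^t+z^t)/2$, the vector $h^{t+1}$ is $(3G_t/4)$-admissible. This completes the induction and proves \eqref{eq:rate}.

For the second term, divide \eqref{eq:compare} by $\mu_t$, and use $w^t\le2\tau(h^t)$ and \eqref{eq:mass}:
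\begin{equation}\label{eq:loss}
\ell_t(z^t)\le\frac{e^Tw^t}{16}+8p_*\le\frac{D(h^t)}8+8p_*.
\end{equation}
Let $\beta_i=\min\{1,z_i^t/(2h_i^t)\}\in[0,1]$, so that $h_i^{t+1}=(\frac12+\beta_i)h_i^t$. A convex function lies below its chord, and so
\[
\frac{h_i^t}{h_i^{t+1}}-1=\frac1{\frac12+\beta_i}-1\le-\frac13+\frac43(1-\beta_i).
\]
We also have $\sum_i\tau_i(h^t)(1-\beta_i)\le\ell_t(z^t)$. Inserting these bounds and \eqref{eq:loss} into \eqref{eq:concave} yields
\begin{equation}\label{eq:drop}
V(h^{t+1})\le V(h^t)-\frac13D(h^t)+\frac43\ell_t(z^t)\le V(h^t)-\frac16D(h^t)+\frac{32}3p_*.
\end{equation}
Summing over $t$, with $V(h^0)\le1$ and $V(h^T)\ge0$, proves \eqref{eq:dimsum}. Finally, a successful iteration has
\[
|S_k|\le32\,\theta^{-1}D(h^{km})\log(n/\eta)+2\log(1/\eta),
\]
and \eqref{eq:ranksum} follows from \eqref{eq:dimsum}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:drop} explains why no warm start is needed. Whenever the effective dimension is much larger than $p_*$, most of the leverage lies on indices whose weights are well below $|g_i^*|$. Step 3 is then able to raise the weights that carry most of the leverage, and the potential falls.
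\end{remark}

\subsection{The inner subproblems}

In this subsection, we reduce both subproblems to linear-kernel instances and bound the cost of solving them.

\subsubsection{The weight subproblem as a linear-kernel instance}

\begin{proposition}\label{prop:triple}
After the elimination of $z$, problem \eqref{eq:weightsub} is the dual of a linear-kernel instance with $3n$ variables. This instance has the same rank, the same $b$ and the same $\|a\|_1$ as the model.
\end{proposition}

\begin{proof}
Drop the index $t$, fix $(v,\lambda)$, and let $g=Lv+\tilde c+\lambda a$ and $\alpha_i=\min\{1,\mu w_i/(2h_i)\}$. The function $z_i+\mu w_i(1-z_i/(2h_i))_+$ is minimized over $z_i\ge|g_i|$ by $z_i=|g_i|$ if $\alpha_i<1$, and by $z_i=\max\{|g_i|,2h_i\}$ if $\alpha_i=1$. In both cases the minimum is
\[
(1-\alpha_i)|g_i|+\alpha_i\max\{|g_i|,2h_i\}=(1-\alpha_i)|g_i|+\frac{\alpha_i}2|g_i+2h_i|+\frac{\alpha_i}2|g_i-2h_i|.
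\]
So we replace the data $(L_i,\tilde c_i,a_i)$ of variable $i$ by the three triples $(1-\alpha_i)(L_i,\tilde c_i,a_i)$ and $\frac{\alpha_i}2(L_i,\tilde c_i\pm2h_i,a_i)$. An approximate minimizer $(v,\lambda)$ of the resulting dual gives a solution of \eqref{eq:weightsub} with the same error, through the above choice of $z$.
\end{proof}

\begin{remark}
Any solver for linear SVMs can therefore be used in Steps 2 and 3. For the SSsNAL method, the Newton matrix of an instance of rank $r$ reduces to $I_r+\sigma L^T\mathcal PL$, where $\mathcal P$ is a generalized Jacobian of the projection onto the feasible set \cite{Niu19}. By Theorem \ref{thm:main} with $m=1$, all Newton systems then have order $\tO(1+p_*)$, from the first iteration onward. We do not claim a bound on the number of semismooth Newton steps. For the operation count we use the solver below.
\end{remark}

\subsubsection{An efficient implementation}

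We use the following result of van den Brand, Lee, Liu, Saranurak, Sidford, Song and Wang \cite[Theorem 1.1]{BLLSSSW}. Consider a feasible linear program with $n_1$ variables, each with finite lower and upper bounds, and $n_2$ equations. Let $W$ bound the absolute values of all data and the ratio of the largest to the smallest width of the bounds. For any $\delta>0$, one can compute with high probability, in
\[
(n_1n_2+n_2^{5/2})\,\mathrm{polylog}(n_1W/\delta)
\]
operations, a point that satisfies the bounds, violates each equation by at most $\delta$, and has objective value at most the optimum plus $\delta$.

\begin{proposition}\label{prop:solver}
Consider a linear-kernel instance of rank $r\le n$ in which the entries of $L$ and $\tilde c$ are at most $M\ge1$ in absolute value. For $\gamma,\zeta\in(0,1)$, one can find $u\in X$ and $y\in Y$ with $F(u)+q(y)\le\gamma$, with probability at least $1-\zeta$, in
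\[
\big(n(r+1)+r^{5/2}\big)\,\mathrm{polylog}\big(nM\kappa/(\gamma\zeta)\big)
\]
operations. In particular, $u$ and $y$ both have objective error at most $\gamma$.
\end{proposition}

\begin{proof}
Scale the equation so that $\|a\|_1=1$, or omit it if $a=0$. Let $\rho=nM$, so that $\|L^Tu\|_\infty\le\rho$ on the box.

First we approximate the squares by a folding construction in the manner of Ben-Tal and Nemirovski \cite{BN01}. Let $\rho_j=2^{-j}\rho$. Given $t_0\in[-\rho,\rho]$, consider variables $t_1,\dots,t_J$ with
\[
|t_j|\le\rho_j,\qquad |t_{j-1}|\le t_j+\rho_j\qquad(1\le j\le J).
\]
On this polytope the following affine function satisfies
\begin{equation}\label{eq:fold}
\sum_{j=1}^J(2\rho_jt_j+\rho_j^2)=\sum_{j=1}^J\big((t_j+\rho_j)^2-t_j^2\big)\ge t_0^2-t_J^2\ge t_0^2-\rho_J^2 .
\end{equation}
The feasible choice $t_j=|t_{j-1}|-\rho_j$ makes it at most $t_0^2$. Use this function in place of each square in $\|L^Tu\|^2$, with an equation that sets $t_0$ equal to the corresponding coordinate of $L^Tu$. After adding slack variables in $[0,2\rho]$, we have a linear program with $n+O(rJ)$ bounded variables and $O(1+rJ)$ equations. Its value is at most $\min_XF$.

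Solve this program with tolerance $\delta$. A violation of $\delta$ in one equation costs at most $2\rho\delta$ in \eqref{eq:fold}. So we obtain $u\in[-1,1]^n$ with $|a^Tu-b|\le\delta$ and
\[
F(u)\le\min_XF+\delta+r\big(\rho_J^2+2(J+1)\rho\delta\big).
\]
Moving $u$ a fraction at most $\kappa\delta$ of the way toward $\sign(a)$ or $-\sign(a)$ restores the equation exactly. By convexity, this increases $F$ by at most $\kappa\delta(r\rho^2+2\rho)$. Put $\sigma=\gamma/(1+4r\rho^2)$. With $J$ and $\log(1/\delta)$ of order $\log(2nM\kappa/\gamma)$, we thus obtain $u\in X$ with $F(u)\le\min_XF+\sigma\gamma/2$.

It remains to recover a dual point. Let $v=L^Tu$, and find a minimizer $\lambda$ of $b\lambda+\|\nabla F(u)+\lambda a\|_1$ by sorting its breakpoints. Let $z=|\nabla F(u)+\lambda a|$ and $y=(v,\lambda,z)$. By linear programming duality,
\[
F(u)+q(y)=\max_{u'\in X}\langle\nabla F(u),u-u'\rangle.
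\]
For the maximizer $u'$ we have $\|L^T(u-u')\|^2\le4r\rho^2$, and hence
\[
\tfrac12\sigma\gamma\ge F(u)-F(u+\sigma(u'-u))\ge\sigma\big(F(u)+q(y)\big)-2\sigma^2r\rho^2 .
\]
This gives $F(u)+q(y)\le\gamma$. Feasibility and the gap can be checked in $O(n(r+1))$ operations, so repetition reduces the failure probability to $\zeta$. The last assertion follows from \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:time}
Let $n\ge2$, $0<\varepsilon\le\Lambda$, $\zeta\in(0,1)$ and $1\le m\le\log_2n$. Put
\[
N=\Big\lceil\frac1m\log_{4/3}\frac{2n\Lambda}\varepsilon\Big\rceil,\qquad r=\min\{n,\,2^m(1+p_*)\}.
\]
With probability at least $1-\zeta$, Algorithm \ref{alg} with $\eta=\zeta/(4N)$ finds an $\varepsilon$-solution of $(\mathbf P)$ using $N$ products with $Q$, the diagonal and $\tO(r)$ columns of $Q$, and
\[
\tO\big(nr^{\omega-1}+r^{5/2}\big)
\]
further operations. In particular:

(a) With $m=1$, the total cost is $\tO(n^2+np_*^{\omega-1}+p_*^{5/2})$, which is at most $\tO(n^2+p_*^3)$.

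(b) Suppose that $p_*\le n^{0.7}$ and that $\Lambda/\varepsilon$, $\kappa$ and $1/\zeta$ are bounded by a fixed power of $n$. With $m=\lceil0.02\log_2n\rceil$, the method makes $O(1)$ products with $Q$ and its total cost is $O(n^2)$.
\end{theorem}

\begin{proof}
The accuracy and the number of columns follow from Theorem \ref{thm:main}, which fails with probability at most $\zeta/2$. Note that $T=mN=O(\log(n\Lambda/\varepsilon))$.

Let $s=|S_k|$. A recursive block Cholesky factorization of $Q_{SS}$ that skips zero pivots takes $O(s^\omega)$ operations. By splitting the rows into blocks of size $s$, we then obtain $L$ in $O(ns^{\omega-1})$ operations. Each evaluation of all the scores \eqref{eq:scores} takes $O(n+ns^{\omega-1})$ operations in the same way.

There are $N+T$ subproblems. Scale $f$ so that $\Lambda=1$. Then $|L_{ij}|\le1$, $\|\tilde c\|_\infty\le n+1$ and $h^t\le(3/2)^Te$, and all tolerances are at least $\theta G_T$. By Propositions \ref{prop:triple} and \ref{prop:solver}, each subproblem is solved in $\tO(n(s+1)+s^{5/2})$ operations, with total failure probability at most $\zeta/2$. This proves the general bound.

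A product with $Q$ costs $O(n^2)$. Part (a) follows because $\omega\le5/2$ and $np_*^{3/2}\le n^2+p_*^3$. In part (b) we have $N=O(1)$ and $r=O(n^{0.72})$, so $nr^{\omega-1}+r^{5/2}=O(n^{1.994})$.
\end{proof}

\begin{remark}
A product with $Q$ can be accumulated entry by entry, so only the diagonal and the columns in $S_k$ are ever stored. If $Q$ admits faster products, the term $n^2$ is replaced by their cost. For example, it becomes the number of nonzero entries when $Q$ is sparse.
\end{remark}

\section{Sharpness of the complexity bound}\label{sec:sharp}

In this section, we examine the two terms of the bound and the parameter $p_*$.

\subsection{A lower bound}

The dependence on $p_*$ cannot be better than the cost of solving a positive definite linear system of order $p_*$ to high accuracy. Indeed, such a system is an instance of $(\mathbf P)$ whose solution, after scaling, lies in the interior of the box.

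Lower bounds on the cost of kernel methods are known in several other settings \cite{CMS15,BIS17,FWY19}. The following simple construction shows that the term $n^2$ is necessary even for very sparse solutions. Hence Theorem \ref{thm:time}(b) is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
Let $n\ge12$ be even and $\varepsilon=1/(40n^2)$. Suppose that a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ on every instance with $(a,b)=0$, $\Lambda\le2$ and $p_*\le1$. Then it reads at least $n^2/8$ entries of $Q$ in the worst case.
\end{theorem}

\begin{proof}
Let $k=n/2$ and $\gamma=1/(6k)$. Set $(Q_{ll},c_l)=(\gamma,-1)$ for $l\le k$, and $(Q_{ll},c_l)=(\gamma^3,-\gamma^2/2)$ for $l>k$. Choose $j\le k$ and $i>k$ uniformly at random. Set $Q_{ij}=Q_{ji}=\gamma^2$, and let all other entries be zero. Then $Q\succeq0$ and $\Lambda\le2$.

The vector with $x_i^*=-1$ and all other coordinates equal to $1$ satisfies the KKT conditions. It has $|g_l^*|\ge1/2$ for $l\le k$ and $|g_l^*|\ge\gamma^2/4$ for $l>k$. By Proposition \ref{prop:span}, $p_*\le2k\gamma+4k\gamma=1$. Since $\varepsilon<\gamma^2/4$, \eqref{eq:growth} shows that every $\varepsilon$-solution has the same signs as $x^*$, and so it reveals $i$.

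Fix the random choices of an algorithm that reads at most $\nu$ entries. Until it reads $Q_{ij}$ or $Q_{ji}$, its behavior does not depend on $(i,j)$. Its success probability is therefore at most $\nu/k^2+1/k$. As $k\ge6$, we need $\nu\ge k^2/2=n^2/8$.
\end{proof}

\subsection{Comparison with the number of unbounded support vectors}

In the worst case $p_*$ can be much larger than $p$, for example when many training points lie just off the margin. We show that in a standard regression model the two differ only by a logarithmic factor and a term for the signal. The kernel and the design are arbitrary. The model is SVR with no tube and no offset, whose responses are a function in the kernel space plus Laplace noise. The proof uses the known fact that $p$ is the divergence of the fitted values \cite{LLZ07}.

\begin{proposition}\label{prop:laplace}
Let $(a,b)=0$ and $c=-Qx^\circ+\sigma\xi$, where $x^\circ\in\R^n$ and $\sigma>0$ are fixed and the $\xi_i$ are independent with density $\frac12\exp(-|t|)$. Let $p=\#\{i\mid|x_i^*|<1\}$. Then $p\le p_*$ almost surely, and
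\[
\E\,p_*\le\E\,p+1+(1+\log n)\big(6\,\E\,p+3\|x^\circ\|_Q^2/\sigma\big).
\]
\end{proposition}

\begin{proof}
Dividing $f$ by $\sigma$, we may assume that $\sigma=1$. Let $d=D(e)$ and $\mathcal J=\{i\mid|x_i^*|<1\}\subseteq Z$. For each of the finitely many choices of $Z$, $\mathcal J$ and the signs outside $\mathcal J$, the equation $g_Z^*=0$ confines $c_Z$ to an affine subspace of dimension $\rank Q_{Z\mathcal J}$. Hence, almost surely, $Z=\mathcal J$ and $Q_{ZZ}$ is nonsingular. Proposition \ref{prop:span} gives $p\le p_*$.

First we bound $\E\,p_*$ in terms of $d$. Fix all $c_j$ with $j\ne i$. If $g_i^*>0$, then $x^*$ solves the problem with $x_i$ fixed at $-1$. The vector $Qx^*$ of that problem is unique and does not depend on $c_i$. Thus $g_i^*$ equals $c_i$ plus a constant on this event, and similarly on the event $g_i^*<0$. So the law of $g_i^*$ has density at most $1/2$ away from zero. It follows that
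\[
\Pr(0<|g_i^*|\le1/n)\le1/n,\qquad \E\big[|g_i^*|^{-1};\ |g_i^*|>1/n\big]\le1+\log n .
\]
By the subadditivity and concavity of $\chi$,
\begin{equation}\label{eq:upper}
\E\,p_*\le\E\,p+1+\E\,\chi\Big(\sum_{|g_i^*|>1/n}\frac{\phi_i\phi_i^T}{|g_i^*|}\Big)\le\E\,p+1+(1+\log n)\,d .
\end{equation}

Next we bound $d$ in terms of $\E\,p$. The map $c\mapsto Qx^*$ is single-valued and its graph is a finite union of polyhedra, so it is Lipschitz continuous \cite{Robinson81}. Near almost every $c$ the set $Z$ is constant and $\partial x_Z^*/\partial c_Z=-Q_{ZZ}^{-1}$. The divergence of the map is therefore $-p$. With $s=\sign(\xi)$, integration by parts gives
\[
\E\,p=-\E\langle s,Qx^*\rangle=\E\langle s,\xi-g^*\rangle\ge\E\big(\|\xi\|_1-\|g^*\|_1\big).
\]
By \eqref{eq:gap} with $L=\Phi^T$, every $w\in\R^n$ satisfies
\[
\|g^*\|_1\le\tfrac12\|x^*\|_Q^2+\|g^*\|_1=-f^*\le\tfrac12\|w\|_Q^2+\|Qw+c\|_1 .
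\]
Take $w=x^\circ-\frac13(Q+I)^{-1}s$. Then $\E\|w\|_Q^2\le\|x^\circ\|_Q^2+d/9$, and $Qw+c=\xi-u$ with $u=\frac13Q(Q+I)^{-1}s$. Given $s$, each $|\xi_i|$ is a standard exponential variable. Hence
\[
\E\big[|\xi_i-u_i|-|\xi_i|\ \big|\ s\big]=-s_iu_i+2\,\E\big[(s_iu_i-|\xi_i|)_+\ \big|\ s\big]\le-s_iu_i+u_i^2 .
\]
Since $\E\langle s,u\rangle=d/3$ and $\E\|u\|^2\le d/9$, we conclude that
\[
\E\,p\ge\frac d3-\frac d9-\frac d{18}-\frac12\|x^\circ\|_Q^2=\frac d6-\frac12\|x^\circ\|_Q^2 .
\]
Combining this with \eqref{eq:upper} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the second-order sparsity of an SVM at its solution bounds the cost of training it from an arbitrary starting point. Every instance reduces to logarithmically many gradient evaluations and linear-kernel problems of rank $\tO(1+p_*)$. This gives $\tO(n^2+p_*^3)$ operations in general, and the optimal $O(n^2)$ at inverse polynomial accuracy when $p_*\le n^{0.7}$. The results concern exact arithmetic. We have not optimized the constants or tested the method numerically. It remains open whether $p_*$ can be replaced by the plain count $p$ on all instances.

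\end{document}
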